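\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\tF}{{\rm F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tO}{\widetilde O}
\newcommand{\pa}{\mathsf{a}}
\newcommand{\pb}{\mathsf{b}}
\newcommand{\pc}{\mathsf{c}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\allowdisplaybreaks

\begin{document}

\title{A sharp $k\log k$ threshold for well-conditioned local maximizers of Varimax with Gaussian-tailed factors}
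\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In their discussion of Rohe and Zeng \cite{RZ}, Han and Zhang \cite{HZ} asked how many observations Varimax needs when the number $k$ of factors grows and their kurtosis $\kappa$ approaches $3$. They gave the sufficient condition $n\gtrsim k\log n/(\kappa-3)^2+k^2\log^2n/(\kappa-3)$, and they found that the order $k^2$ is necessary up to logarithms. Both statements concern the global maximizer of the criterion. The ascent methods used in practice look for local maximizers, and a good local maximizer may exist long before it becomes the global one.

This note determines when that happens, for a class of symmetric factors with Gaussian tails and for $n\gg k/(\kappa-3)^2$. A well-conditioned local maximizer that is consistent in operator norm appears at an explicit constant times $k\log k/(\kappa-3)$. In a range of sample sizes just below this threshold, no local maximizer of any kind is consistent in operator norm, so the constant cannot be lowered.

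As in \cite{HZ}, we observe $\hat Z=ZR^*$, where $R^*$ is an unknown element of the orthogonal group $\cO(k)$ and $Z\in\bbR^{n\times k}$ has i.i.d.\ entries with $\bbE Z_{ij}^2=1$ and $\bbE Z_{ij}^4=\kappa>3$. Their law may depend on $k$. For a fixed constant $L$, we assume that
\begin{gather}
Z_{ij}\text{ is symmetric and is an $L$-Lipschitz function of a standard Gaussian variable;}\label{eq:A1}\\
\log\bbP(|Z_{ij}|>t)=-(1+o(1))\frac{t^2}{2\sigma^2}\ \text{ as }t\to\infty,\text{ uniformly in $k$, where }\sigma=\sigma_k\ge 1/L.\label{eq:A2}
\end{gather}
The Varimax criterion is
\[
v(R)=\frac1n\sum_{i=1}^n\sum_{j=1}^k\big((\hat ZR^\top)_{ij}\big)^4,\qquad R\in\cO(k).
\]
With $P$ ranging over the signed permutation matrices and $\|\cdot\|$ denoting the operator norm, we measure errors by
\[
\dist(R^*,R)=k^{-1/2}\min_P\|R-PR^*\|_\tF,\qquad \dist_{\rm op}(R^*,R)=\min_P\|R-PR^*\|.
\]
We call a local maximizer $R$ of $v$ \emph{$K$-conditioned} if
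\[
K^{-1}(\kappa-3)\|W\|_\tF^2\le-\frac{d^2}{dt^2}v(e^{tW}R)\Big|_{t=0}\le K(\kappa-3)\|W\|_\tF^2\quad\text{for all skew-symmetric }W.
\]
For the population criterion at $R^*$, the middle term equals $4(\kappa-3)\|W\|_\tF^2$. The threshold is
\[
n_*=\frac{27\sigma^2}{2}\cdot\frac{k\log k}{\kappa-3}.
\]

\begin{Theorem}\label{thm}
Assume \eqref{eq:A1} and \eqref{eq:A2}. Let $k\to\infty$ with $n(\kappa-3)^2/k\to\infty$ and $n\le k^{C_0}$ for a constant $C_0$. Fix $\eta\in(0,1/8)$ and any sequence $\rho_k\to0$.
\begin{itemize}
\item[(i)] If $n\ge(1+\eta)n_*$, then there is a constant $K$ such that, with probability tending to one, $v$ has a $K$-conditioned local maximizer $\hat R$. It satisfies
\[
\dist_{\rm op}(R^*,\hat R)=o_\bbP(1),\qquad \dist(R^*,\hat R)=O_\bbP\Big(\frac{1}{\kappa-3}\sqrt{\frac kn}\Big).
\]
\item[(ii)] If $n\le(1-\eta)n_*$, then for every fixed $K$, with probability tending to one, $v$ has no $K$-conditioned local maximizer $R$ with $\dist_{\rm op}(R^*,R)\le\rho_k$.
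\item[(iii)] If $(3/4+\eta)n_*\le n\le(1-\eta)n_*$, then with probability tending to one, $v$ has no local maximizer $R$ at all with $\dist_{\rm op}(R^*,R)\le\rho_k$.
\end{itemize}
\end{Theorem}

The standard sparse model is an example. Let $Z_{ij}$ be $N(0,1/p)$ with probability $p$ and zero otherwise, where $p<1$ is bounded away from zero. The increasing map from $N(0,1)$ to this law is Lipschitz: where it is nonzero, its derivative is $p^{-1/2}$ times a ratio of Gaussian hazard rates at two positive points a bounded distance apart. Here $\sigma^2=1/p$ and $\kappa=3/p$, so
\[
n_*=\frac{9\,k\log k}{2(1-p)},
\]
and the leptokurtosis vanishes as $p\to1$.

The constant comes from a cubic equation. Each observation pulls the fitted rotation towards itself, so that a true score $z$ and its fitted value $u$ approximately satisfy
\[
u-\frac{k}{2n(\kappa-3)}\,u^3=z.
\]
This equation has a stable root only if $27kz^2<8n(\kappa-3)$, while the largest $Z_{ij}^2$ is about $4\sigma^2\log k$. Thus the largest entries of $Z$ decide whether the local maximizer exists.

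The closest earlier results work at $n\gtrsim k^2$. Zhai et al.\ \cite{Zhai} treat the global maximizer in the sparse model with about $k^2\log k$ samples. Auddy and Yuan \cite{AY} show that the direction of largest sample kurtosis is inconsistent for $n\ll k^2$, although a different, computationally expensive estimator needs only $n\gg k$. The sharp uniform bound for the sample fourth moment tensor is $\sqrt{k/n}+k^2/n$ \cite{ACS}, so arguments based on that bound cannot go below $k^2$. Stationary points of a one-row-at-a-time Varimax are studied in \cite{Bing}, and local maxima of the population criterion in \cite{Jin}. That kurtosis overfits single observations is known as overlearning \cite{SV}. Our cubic is an analogue of the residual equation in high-dimensional robust regression \cite{EK}. The idea that a quartic criterion behaves well at points with no large score is familiar from phase retrieval \cite{Ma}. Those two papers leave out one observation at a time, whereas our existence proof uses sign symmetry and Gaussian concentration.

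Theorem \ref{thm} has three limits. Part (i) is an existence statement and does not say how to find $\hat R$ from a cold start; \cite{AY} give evidence that estimation is computationally hard for $n\ll k^2$. The lower bounds concern $\dist_{\rm op}$, and we do not know the threshold for the weaker metric $\dist$. Finally, for $n\le3n_*/4$ we have not excluded ill-conditioned local maximizers.

\begin{proof}[Proof of Theorem \ref{thm}]
Put
\[
\eps=\kappa-3,\qquad m=\frac{n\eps}{k},\qquad \lambda=\frac n{n_*},\qquad u_*=\sqrt{\frac{2m}3},\qquad z_*=\frac23u_*=\sqrt{\frac{8m}{27}}.
\]
The function $u-u^3/(2m)$ increases on $[0,u_*]$ from $0$ to $z_*$. Since $\eps\lesssim1$ and $m\eps\to\infty$, we have $m\to\infty$, $1/\eps\le m$, $n\le km^2$ and $\sqrt n=o(m\sqrt k)$. By \eqref{eq:A2}, for fixed $x>0$,
\begin{equation}\label{eq:count}
\bbE\,\#\{(i,j):|Z_{ij}|>xz_*\}=k^{2-(2+o(1))\lambda x^2}.
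\end{equation}

We write ``whp'' for ``with probability tending to one''. The notation $\tO$ hides powers of $\log k$, and $O_\tF(x)$ is a matrix of Frobenius norm $O(x)$. Scalar functions, the product $\circ$, the powers $U^{\circ3}$ and the norms $\|\cdot\|_p$ act entrywise. The letters $\pa,\pb,\pc$ denote positions $(i,j)$, and $\sym$, $\skw$ denote the symmetric and skew-symmetric parts. Constants in $\lesssim$ and $O$ may depend on $L,C_0,\eta,K$ and the parameter $\gamma$ below, but not on the parameter $\theta$ below.

Since $v(PR)=v(R)$, we may take $P=I$. We use the variable $A=R^*R^\top$, with columns $a_j$, and put $U=ZA$. Then $\|A-I\|=\|R-R^*\|$. With $z_i$ the rows of $Z$, define
\[
T(a,y)=\frac1n\sum_i(z_i^\top a)^2(z_i^\top y)^2-\|a\|^2\|y\|^2-2(a^\top y)^2,\qquad G(A)=\frac14\sum_jT(a_j,a_j).
\]
On $\cO(k)$ we have $4G=v-3k$. The Euclidean Hessian of $G$ is $h_A(Y)=3\sum_jT(a_j,Y_j)$, where $Y_j$ is the $j$th column of $Y$. A point $A\in\cO(k)$ is stationary if and only if
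\[
\nabla G(A)=\frac1nZ^\top U^{\circ3}-3A=A\Lambda\quad\text{with $\Lambda$ symmetric}.
\]
In that case $\Lambda_{jj}=T(a_j,a_j)$, and the second derivative of $G(Ae^{tW})$ at $t=0$ is $q_A(AW)$, where
\[
q_A(Y)=h_A(Y)-\tr(Y\Lambda Y^\top).
\]
For $A,A'\in\cO(k)$ and symmetric $\Lambda,\Lambda'$, put $\Delta=A-A'$, $\bar A=(A+A')/2$ and $\bar\Lambda=(\Lambda+\Lambda')/2$. Since $\bar A^\top\Delta$ is skew-symmetric,
\begin{equation}\label{eq:two}
A\Lambda-A'\Lambda'=\Delta\bar\Lambda+\bar A(\Lambda-\Lambda'),\quad
\langle\bar A(\Lambda-\Lambda'),\Delta\rangle=0,\quad
\|\sym\Delta\|_\tF\le\|\bar A-I\|\,\|\Delta\|_\tF.
\end{equation}
We use four lemmas, which are proved at the end.

\begin{Lemma}\label{lem:event}
There are $\nu\asymp\sqrt{k/n}=o(\eps)$, $M_0\asymp\sqrt{\log(en/k)}$ and a set $\cE_0$ of matrices, invariant under sign changes of rows and columns, such that $Z\in\cE_0$ whp and the following hold for all $Z,Z'\in\cE_0$. First, $\|Z^\top Z/n-I\|\le\nu$, and for all sets $I$ of rows and $J$ of columns,
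\begin{equation}\label{eq:sub}
\|Z_{I,J}\|^2\lesssim(|I|+|J|)\log k,\qquad \|Z_IZ_I^\top-k\,{\rm Id}\|\lesssim\sqrt{kd}+d,\quad d=|I|\log\frac{en}{|I|}.
\end{equation}
Second, if $\|a\|\le1$, $\|y\|=1$ and $M\ge M_0$, then $I=\{i:|z_i^\top a|>M_0\}$ has $\|Z_I\|^2\lesssim k$, and
\begin{gather}
\Big|\frac1n\sum_i\min\{(z_i^\top a)^2,M^2\}(z_i^\top y)^2-\bbE(z_1^\top a)^2(z_1^\top y)^2\Big|\lesssim\nu+\frac{kM^2}n,\label{eq:B1}\\
\sum_i\min\{(z_i'^\top a)^2,M^2\}^2(z_i^\top y)^2\lesssim n+kM^4.\label{eq:B2}
\end{gather}
Third, for all $a,y\in\bbR^k$ and all $i$,
\begin{equation}\label{eq:B3}
T^+(a,y):=T(a,y)+\nu\|a\|^2\|y\|^2\ge\eps\|a\circ y\|^2+\frac1n(z_i^\top a)^2(z_i^\top y)^2.
\end{equation}
\end{Lemma}

\begin{Lemma}\label{lem:second}
Let $Z\in\cE_0$, and let $A$ be a local maximizer of $G$ on $\cO(k)$ with $\|A-I\|=o(1)$ and $\|\Lambda\|\lesssim\eps$. Then $T^+(a_j,y)\lesssim\eps\|y\|^2$ for all $j,y$, and
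\[
3U_{ij}^2/m\le\big(\Lambda_{jj}+z_i^\top\Lambda z_i/k\big)/\eps+o(1)\quad\text{uniformly in }i,j.
\]
\end{Lemma}

The other two lemmas concern a truncated criterion. Fix $\gamma\in(0,1/50)$, and let $f$ be the odd function with
\[
f'(u)=\min\{3u^2,\,2(1-\gamma)m\}.
\]
Thus $f(u)=u^3$ for $|u|\le b:=\sqrt{1-\gamma}\,u_*$, and $u-f(u)/(2m)$ has slope at least $\gamma$ everywhere. Let $q^f_A$ be $q_A$ with the weights $3U_{ij}^2$ in $h_A$ replaced by $f'(U_{ij})$.

\begin{Lemma}\label{lem:tame}
Let $\lambda\ge3/4$, let $\theta>0$ be a sufficiently small constant, and put $\rho=\theta^{4/3}$. Whp there is a unique $A\in\cO(k)$ such that $Z^\top f(U)/n-3A=A\Lambda$ with $\Lambda$ symmetric and
\begin{equation}\label{eq:tame}
\|A-I\|\le\rho,\qquad\|\Lambda-\eps I\|\le\rho\eps,\qquad\|f(U)\|\le\theta^{5/3}m\sqrt k,\qquad\|w\|_\infty\le\theta\sqrt m,
\end{equation}
where $w=U-f(U)/(2m)-Z$. It satisfies $\|U\|_\infty\lesssim\sqrt m$, $\eps\|A-I\|_\tF\lesssim\|Z^\top f(Z)/n-\kappa I\|_\tF$, and
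\begin{equation}\label{eq:curv}
\frac\gamma4\eps\|Y\|_\tF^2\le-q_A^f(Y)\le2\eps\|Y\|_\tF^2\quad\text{whenever }\|\sym Y\|_\tF\le\rho\|Y\|_\tF.
\end{equation}
\end{Lemma}

At this point $A$, define operators on skew-symmetric matrices by $\cL W=UW$ and
\[
\cH W=\skw\big(W(\Lambda+3I)\big)-\frac1n\cL^*\big(f'(U)\circ\cL W\big),
\]
so that $\cL^*r=\skw(U^\top r)$ and $\langle W,\cH W\rangle=-q_A^f(AW)$. The $nk\times nk$ matrix $\Gamma=\cL\cH^{-1}\cL^*/n$ describes how a force applied to one fitted score moves the others.

\begin{Lemma}\label{lem:local}
Let $3/4\le\lambda\le1$, and let $\theta$ be sufficiently small. Whp, for all positions $\pa\ne\pb$,
\[
\big(2m-f'(U_\pa)\big)\Gamma_{\pa\pa}=1+O(\rho),\qquad|\Gamma_{\pa\pb}|\le k^{-1/2+\eta/2}.
\]
\end{Lemma}

We begin with existence, which is part (i). By \eqref{eq:count}, $\|Z\|_\infty\le(1-\eta/4)z_*$ whp. Choose $\gamma$ and then $\theta$ so small that $b-b^3/(2m)>(1-\eta/4)z_*+\theta\sqrt m$. The last bound in \eqref{eq:tame} then forces $\|U\|_\infty<b$, so the truncation is inactive. Hence the point $A$ of Lemma \ref{lem:tame} is stationary for $G$, and by \eqref{eq:curv} it is a $(1/\gamma)$-conditioned local maximizer. By uniqueness, every smaller $\theta$ gives the same point whp, so $\|A-I\|=o_\bbP(1)$. The rate for $\dist$ follows from $f(Z)=Z^{\circ3}$ and $\bbE\|Z^\top Z^{\circ3}/n-\kappa I\|_\tF^2\lesssim k^2/n$.

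\medskip
We turn to part (ii). Here $m\lesssim\log k$, so $\eps\gtrsim1/\log k$. The plan is to plant one large entry at either of two random positions, and to show that the two data sets cannot both have a maximizer of the stated kind.

\begin{itemize}
\item \emph{A priori bounds.} Let $Z\in\cE_0$, and let $A$ be a $K$-conditioned local maximizer with $\|A-I\|\le\rho_k$. For a unit vector $y$, Lemma \ref{lem:event} gives
\[
\sum_jT(a_j,y)=\frac1n\sum_i\|z_i\|^2(z_i^\top y)^2-(k+2)=o(k\eps).
\]
Put $W^j=ye_j^\top-e_jy^\top$. Since $T^+$ is symmetric and positive semidefinite in each argument, the last display implies $\sum_jh_A(AW^j)=o(k\eps)$. Also $\sum_j\|W^j\|_\tF^2=2(k-1)$. Summing the conditioning inequalities over $j$ therefore gives
\[
0\le\tr\Lambda+(k-2)y^\top\Lambda y\lesssim k\eps.
\]
Averaging over $y$ bounds $\tr\Lambda$, and then $\|\Lambda\|\lesssim\eps$. Lemma \ref{lem:second} now yields $\|U\|_\infty\lesssim\sqrt m$ and $|h_A(Y)|\lesssim\eps\|Y\|_\tF^2$.

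Let $N_j$ be the matrix of the form $y\mapsto T^+(a_j,y)-\eps\|a_j\circ y\|^2$. Then $0\preceq N_j\preceq C\eps I$ and $A\Lambda e_j=\eps a_j^{\circ3}+N_ja_j-\nu a_j$. By \eqref{eq:B1} with $M=m^{1/4}$,
\[
a_j^\top N_ja_j\lesssim o(\eps)+\frac mn\sum_{i:|U_{ij}|>M}U_{ij}^2\lesssim o(\eps)+\frac\eps k\sum_{i:|Z_{ij}|>M/2}Z_{ij}^2.
\]
In the last step we used that $(U_{ij}-Z_{ij})^2$ sums to $O(k\rho_k^2)$ over these rows, by Lemma \ref{lem:event}. The final sum has mean $o(k)$. As $\|N_ja_j\|^2\lesssim\eps\,a_j^\top N_ja_j$, whp every such $A$ satisfies
\begin{equation}\label{eq:LamF}
\|\Lambda-\eps I\|_\tF^2=o(k\eps^2).
\end{equation}

\item \emph{Planting.} Let $E$ be the set of data for which such an $A$ exists, and select $A$ measurably. Let $Z^0$ follow the model. Independently draw uniform positions $\pa=(i,j)$ and $\pa'=(i',j')$, and values $t,t'$ from the entry law conditioned on $[(1+\eta/4)z_*,2z_*]$. Obtain $Z$ from $Z^0$ by setting entry $\pa$ to $t$, and obtain $Z'$ from $Z^0$ by setting entry $\pa'$ to $t'$.

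The likelihood ratio of $Z$ with respect to $Z^0$ is the number of entries in this interval divided by its mean. The mean diverges by \eqref{eq:count}, so the two laws are $o(1)$ apart in total variation. Given $Z^0$, the matrices $Z,Z'$ are i.i.d. Hence
\[
\bbP(Z\in E,\ Z'\in E)\ge\bbP(Z^0\in E)^2-o(1),
\]
and it suffices to show that the left side tends to zero.

Suppose that both maximizers $A,A'$ exist. From now on $z_i,z_{i'}$ denote rows of $Z^0$. The position $\pa$ is independent of $(Z^0,Z')$. So, by Markov's inequality and \eqref{eq:LamF}, outside an event of probability $o(1)$ we have $i\ne i'$, $j\ne j'$, $\sum_l(Z^0_{il})^6\lesssim k$, and
\begin{equation}\label{eq:typ}
|Z^0_\pa|+|(Z^0A')_\pa|=o(\sqrt m),\qquad\|(\Lambda'-\eps I)e_j\|+k^{-1/2}\|(\Lambda'-\eps I)z_i\|=o(\eps).
\end{equation}
The same holds with primed and unprimed objects exchanged.

\item \emph{Comparison.} Let $G^0$ be the criterion for $Z^0$ with the two terms $(Z^0A)_\pa^4$ and $(Z^0A)_{\pa'}^4$ deleted, and let $h^0$ be its Hessian. Put $u=(ZA)_\pa$, $F=u^3z_ie_j^\top/n$ and $\tau=\sqrt{m/k}$, and define $u',F'$ likewise. Note that $\|F\|_\tF\lesssim\eps\tau$ and $\eps\tau^2=m^2/n$.

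Outside coordinate $j$, the $i$th rows of $ZA$ and $Z^0A$ differ by a vector of length $o(\sqrt m)$. Also $\sum_lU_{il}^6\lesssim\sum_lZ_{il}^6+m^2\sum_l(U_{il}-Z_{il})^2=o(m^2k)$. Together with \eqref{eq:typ}, these facts give
\[
A\Lambda=\nabla G^0(A)+F+o_\tF(\eps\tau),\qquad h_A^0(Y)\le h_A(Y)-\frac3nu^2(Z^0Y)_\pa^2+o(\eps)\|Y\|_\tF^2,
\]
and likewise for $A'$.

Let $\bar h$ be the average of $h^0$ over the segment from $A'$ to $A$. By \eqref{eq:B3}, after adding $o(\eps)\|Y\|_\tF^2$, the form $h^0_A(Y)$ is a nonnegative convex function of $A$. Thus
\[
-o(\eps)\|Y\|_\tF^2\le\bar h(Y)\le\tfrac12\big(h^0_A(Y)+h^0_{A'}(Y)\big)+o(\eps)\|Y\|_\tF^2.
\]
The form $\cQ(Y)=\tr(Y\bar\Lambda Y^\top)-\bar h(Y)$ therefore has norm $O(\eps)$. Any $Y$ is within $\|\sym Y\|_\tF+o(\|Y\|_\tF)$ of both tangent spaces, so the conditioning gives
\begin{equation}\label{eq:Q}
\cQ(Y)\ge c\eps\|Y\|_\tF^2-C\eps\|\sym Y\|_\tF^2+\frac3{2n}\big(u^2(Z^0Y)_\pa^2+u'^2(Z^0Y)_{\pa'}^2\big).
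\end{equation}
Subtracting the two stationarity equations, we find that for all $Y$,
\begin{equation}\label{eq:Qeq}
\cQ(\Delta,Y)+\langle\bar A(\Lambda-\Lambda'),Y\rangle=\langle F-F',Y\rangle+o(\eps\tau)\|Y\|_\tF.
\end{equation}
With $Y=\Delta$, \eqref{eq:two} and \eqref{eq:Q} give $\|\Delta\|_\tF\lesssim\tau$. Then \eqref{eq:Qeq} gives $\|\Lambda-\Lambda'\|_\tF\lesssim\eps\tau=o(\eps)$. By \eqref{eq:typ}, both multipliers thus act as $\eps I+o(\eps)$ on the span of the nearly orthogonal vectors $e_j,e_{j'},z_i,z_{i'}$. In particular $|u|,|u'|\le1.1u_*$, by Lemma \ref{lem:second}.

Now take $Y=\skw(F-F')/\eps$. Its rows lie in this span, so $\cQ(Y)\le\langle F-F',Y\rangle+o(\eps\tau^2)$. Also $\langle\bar A(\Lambda-\Lambda'),Y\rangle=o(\eps\tau^2)$, because $Y$ is skew-symmetric and $\|\bar A-I\|=o(1)$. Put $x=u-u^3/(2m)-t$, and define $x'$ likewise. The entries of $Z^0(\Delta-Y)$ at $\pa$ and $\pa'$ are $x+o(\sqrt m)$ and $-x'+o(\sqrt m)$. By \eqref{eq:Qeq},
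\[
\cQ(\Delta-Y)\le\langle F-F',\Delta-Y\rangle+o(\eps\tau^2)=\frac{u^3x+u'^3x'+o(m^2)}n.
\]
On the other hand, \eqref{eq:Q} gives
\[
n\cQ(\Delta-Y)\ge cm(x^2+x'^2)+u^2x^2+u'^2x'^2-o(m^2).
\]
Since $|u|\le1.1u_*$ and $t\ge(1+\eta/4)z_*$, we have $x\le-\eta z_*/4$, and $|x|\ge|u|$ if $u<0$. Hence $u^3x\le u^2x^2$, and the same holds for $u',x'$. The last two displays now give $x^2=o(m)$, a contradiction.
\end{itemize}

It remains to prove part (iii). Now $m\asymp\log k$, $\eps\gtrsim1/\log k$ and $n=\tO(k)$. Let $A',\Lambda',U'$ denote the solution of Lemma \ref{lem:tame}, and let $\cL,\cH,\Gamma$ refer to it. For small $\gamma$ and $\theta$, \eqref{eq:count} and \eqref{eq:tame} show that whp at most $N=k^{1/2-\eta}$ entries of $U'$ exceed $b$ in absolute value. Suppose that $A$ is a local maximizer of $G$ with $\|A-I\|\le\rho_k$. Put $\Delta=A-A'$ and $X=Z\Delta$, and note that $\|\Delta\|\le2\rho$.

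\begin{itemize}
\item \emph{$A$ is close to $A'$.} Put $t_j=T^+(\Delta_j,\Delta_j)$ and $\cD=\eps\|\Delta\|_\tF^2+\sum_jt_j$. Since $G$ is a quartic,
\[
\langle\nabla G(A)-\nabla G(A'),\Delta\rangle=\tfrac12h_A(\Delta)+\tfrac12h_{A'}(\Delta)-\tfrac12\sum_jT(\Delta_j,\Delta_j).
\]
Insert both stationarity equations and use \eqref{eq:two}. This gives
\begin{equation}\label{eq:quartic}
\sum_jT(\Delta_j,\Delta_j)-q^f_{A'}(\Delta)\le q_A(\Delta)+\frac{\tO(1)}n\sum_{\pc:|U'_\pc|>b}(|X_\pc|+X_\pc^2).
\end{equation}
The left side is at least $c\cD$ by \eqref{eq:curv}. We have $\|X\|_4^4/n\le\sum_jt_j+3\|\Delta\|_\tF^2$. By Young's inequality, the last term of \eqref{eq:quartic} is therefore at most $\tO(N/k)+o(\cD)$.

We claim that $q_A(\Delta)\lesssim\rho\cD$. By \eqref{eq:B1} and $\|U'\|_\infty\lesssim\sqrt m$, we have $T^+(a_j',y)\lesssim\eps\|y\|^2$. Writing $a_j=a_j'+\Delta_j$, we get
\[
T^+(a_j,\Delta_j)\lesssim\eps\|\Delta_j\|^2+t_j,\qquad\Lambda_{jj}\le T^+(a_j,a_j)\lesssim\eps+t_j.
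\]
The inequality $q_A(AW)\le0$ for $W$ of rank two shows that the two smallest eigenvalues of $\Lambda+3\nu I$ have a nonnegative sum. So the smallest is at least $-\tr(\Lambda+3\nu I)/(k-2)$. Hence there is $\mu$ with $3\nu\le\mu\lesssim\eps+\sum_jt_j/k$ such that $\Lambda^+=\Lambda+\mu I\succeq0$.

Define the nonnegative forms $h_j^+(y)=3T(a_j,y)+\mu\|y\|^2$, $h^+(Y)=\sum_jh_j^+(Y_j)$ and $\ell(Y)=\tr(Y\Lambda^+Y^\top)$. Then $q_A=h^+-\ell$, and
\[
h^+(\Delta)+\sum_j\Lambda_{jj}^+\|\Delta_j\|^2\lesssim\cD.
\]
Applying $h^+(AW)\le\ell(W)$ to $W=ye_j^\top-e_jy^\top$ with $y\perp e_j$, and using $h_j^+(a_j)\le3\Lambda^+_{jj}$, we obtain
\[
h_j^+(Ay)\lesssim\Lambda_{jj}^+\|y\|^2+y^\top\Lambda^+y\quad\text{for all }y.
\]
Write $A^\top\Delta=W+Q$, where $W$ is skew-symmetric and $Q=\Delta^\top\Delta/2$. Then $W^\top W\preceq\Delta^\top\Delta$ and $Q^2\preceq\rho^2\Delta^\top\Delta$. Applying the last display to the columns of $Q$ gives $h^+(AQ)\lesssim\rho^2(\cD+\ell(\Delta))$. Consequently
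\[
h^+(\Delta)\le(1+\rho)h^+(AW)+(1+\rho^{-1})h^+(AQ)\le\ell(\Delta)+C\rho\big(\cD+\ell(\Delta)\big).
\]
If $q_A(\Delta)>0$, then $\ell(\Delta)<h^+(\Delta)\lesssim\cD$, and the claim follows.

For small $\theta$, \eqref{eq:quartic} now gives $\cD=\tO(N/k)$. Thus $\|\Delta\|_\tF^2=\tO(N/k)$ and $\|X\|_\tF^2+\|X\|_4^4=\tO(N)$. It follows that $\|U^{\circ3}-f(U')\|_\tF=\tO(N^{3/4})$, and so $\|\Lambda-\Lambda'\|_\tF=\tO(N^{3/4}/\sqrt k)=o(\eps)$. By Lemma \ref{lem:second},
\begin{equation}\label{eq:Ubound}
\|U\|_\infty\le1.1u_*.
\end{equation}
In particular $\|X\|_\infty=\tO(1)$, which improves the bound on the multipliers to $\|\Lambda-\Lambda'\|_\tF^2=\tO(N/k)$.

\item \emph{$A$ satisfies the cubic equation.} Put $r=U^{\circ3}-f(U')-f'(U')\circ X$. We have $|r_\pc|\lesssim\sqrt mX_\pc^2$ when $|U_\pc'|\le b$, and $|r_\pc|\lesssim m^{3/2}$ always. Hence $\|r\|_1=\tO(N)$. Subtract the stationarity equations, multiply by $A'^\top$ and take skew-symmetric parts. With $W'=\skw(A'^\top\Delta)$, the bounds above give
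\[
\cH W'=\frac1n\cL^*r+\tO_\tF(N/k),\qquad X=\cL W'+\tO_\tF(N/\sqrt k).
\]
So $X=\Gamma r+o_\tF(1)$, and Lemma \ref{lem:local} yields $X_\pa=\Gamma_{\pa\pa}r_\pa+o(1)$ for every $\pa$. Multiplying by $2m-f'(U'_\pa)$, we obtain $2mX_\pa=U_\pa^3-f(U_\pa')+O(\rho m^{3/2})$. By \eqref{eq:tame},
\[
U_\pa-\frac{U_\pa^3}{2m}=Z_\pa+O(\theta\sqrt m)\quad\text{for every }\pa.
\]
By \eqref{eq:Ubound}, the left side is at most $z_*$ in absolute value. But \eqref{eq:count} shows that $\|Z\|_\infty\ge(1+\eta/4)z_*$ whp. For small $\theta$ this is a contradiction.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:event}]
By \eqref{eq:A1}, the rows and columns of every submatrix of $Z$ are isotropic and sub-Gaussian. A $p\times q$ matrix with independent rows of this kind has $\sqrt p-C\sqrt q-t\le\|Zy\|\le\sqrt p+C\sqrt q+t$ for all unit $y$, with probability at least $1-2e^{-ct^2}$ \cite[Theorem 5.39]{Ver}. The first group of bounds follows by union bounds over $I$ and $J$.

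Let $M_0^2=C\log(en/k)$ with $C$ large, and write $[x]=\min\{|x|,M_0\}$. We claim that whp, uniformly over $a,y$ in the unit ball,
\begin{equation}\label{eq:bulk}
\Big|\frac1n\sum_i[z_i^\top a]^2[z_i^\top y]^2-\bbE(z_1^\top a)^2(z_1^\top y)^2\Big|\lesssim\sqrt{\frac kn},\qquad\frac1n\sum_i[z_i^\top a]^6\lesssim1.
\end{equation}
If $(a,y)$ moves by a distance $d$, the increment of a summand has $p$th absolute moment at most $p!\,(Cd)^2(CM_0^5d)^{p-2}$ for $p\ge2$. By Bernstein's inequality, the increment of either centered average exceeds $Cd(\sqrt{t/n}+M_0^5t/n)$ with probability at most $2e^{-t}$. A process on a ball of radius $O(1)$ in $\bbR^{2k}$ with such increments has oscillation $O(\sqrt{k/n}+M_0^5k/n)$ with probability at least $1-e^{-k}$, by chaining for mixed tails \cite[Theorem 3.5]{Dirksen}. This is $O(\sqrt{k/n})$, and truncation changes the means by $O(k/n)$. This proves \eqref{eq:bulk}. Let $\cE_0$ be the set on which all the bounds so far hold.

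Let $s=\lceil k/\log(en/k)\rceil$. By \eqref{eq:sub}, $\|Z_I\|^2\lesssim k$ whenever $|I|\le2s$. Hence fewer than $s$ indices have $|z_i^\top a|>M_0$, if $C$ is large. In \eqref{eq:B1} and \eqref{eq:B2}, the indices at which one of the two inner products exceeds $M_0$ thus contribute $O(kM^2/n)$ and $O(kM^4)$, respectively. The rest is controlled by \eqref{eq:bulk}, using $x^4y^2\le x^6+y^6$ for \eqref{eq:B2}.

For \eqref{eq:B3}, take unit vectors, set aside the $i$th term and truncate the others. Then apply \eqref{eq:bulk}, the bound $M_0^4/n\lesssim\sqrt{k/n}$, and the identity
\[
\bbE(z_1^\top a)^2(z_1^\top y)^2=\|a\|^2\|y\|^2+2(a^\top y)^2+\eps\|a\circ y\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:second}]
Let $y\perp e_j$ be a unit vector. Apply $q_A(AW)\le0$ to $W=ye_j^\top-e_jy^\top$, and use $T^+\ge0$ in the columns other than $j$. This gives
\[
3T(a_j,Ay)\le\Lambda_{jj}+y^\top\Lambda y+3\nu.
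\]
Together with $T(a_j,a_j)=\Lambda_{jj}$, this proves the first claim.

For the second, let $y$ be the $i$th row of $U$ with its $j$th coordinate set to zero, normalized. Since $\|A-I\|=o(1)$, \eqref{eq:sub} gives $U_{ij}^2=o(k)$. Hence $\|y-z_i/\sqrt k\|=o(1)$ and $(z_i^\top Ay)^2=(1+o(1))k$. By \eqref{eq:B3}, $T(a_j,Ay)\ge(1+o(1))\eps U_{ij}^2/m-\nu$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tame}]
We deform the population criterion into the sample criterion and show that the bounds \eqref{eq:tame} improve themselves along the way. Note that $m\gtrsim\log k$.

\begin{itemize}
\item \emph{The large entries.} Let $S=\{\pc:|Z_\pc|>\theta\sqrt m\}$, and let $J$ be the set of columns with an entry larger than $0.85z_*$ in absolute value. On $\cE_0$, the set $S$ is empty unless $m=\tO(1)$. In that case $n=\tO(k)$, $1/\eps=\tO(1)$, and the density of $S$ is at most a negative power of $k$. By \eqref{eq:count} and Chernoff's bound, there is $c_1=c_1(\theta)>0$ such that whp:
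\begin{itemize}
\item $|J|\le k^{0.95}$;
\item each row and each column contains at most $k^{1-c_1}$ elements of $S$;
\item each $s_0\times s_0$ submatrix, with $s_0=\lceil k^{c_1/2}\rceil$, contains at most $k^{-c_1/4}s_0^2$ elements of $S$.
\end{itemize}
Let $\cE$ be the subset of $\cE_0$ with these properties. Take $Z,Z'\in\cE$ and put $\bar S=S\cup S'$ and $\bar J=J\cup J'$. Let $\cB$ be any set of at most $k^{1-c}$ positions, with $c>0$ fixed. Each column section $I$ of $\bar S\cup\cB$ has $\|Z_IZ_I^\top-k\,{\rm Id}\|=o(k)$ by \eqref{eq:sub}. In particular $\|(ZY)_{\bar S\cup\cB}\|_\tF\lesssim\sqrt k\|Y\|_\tF$ for all $Y$, and $\|Z^\top r\|_\tF\lesssim\sqrt k\|r\|_\tF$ for $r$ supported on $\bar S\cup\cB$. We need three further facts.

First, let $\omega\ge0$ be supported on $\bar S$, with entries at most $2(1-\gamma)m$, and at most $0.98m$ in columns outside $\bar J$. Then
\begin{equation}\label{eq:S1}
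\frac1n\sum_\pc\omega_\pc(ZY)_\pc^2\le(1-\gamma/2)\eps\|Y\|_\tF^2\quad\text{if }\|\sym Y\|_\tF\le\rho\|Y\|_\tF.
\end{equation}
Indeed, replacing $Y$ by $W=\skw Y$ costs $O(\rho\eps)\|Y\|_\tF^2$. Setting the rows of $W$ in $\bar J$ to zero costs $o(\eps)\|Y\|_\tF^2$, because $\|Z_{I,\bar J}\|^2=o(k)$. What remains is at most
\[
(1+o(1))\eps\big(2(1-\gamma)\|W_{\bar J^c,\bar J}\|_\tF^2+0.98\|W_{\bar J^c,\bar J^c}\|_\tF^2\big)\le(1-\gamma+o(1))\eps\|W\|_\tF^2,
\]
by skew-symmetry.

Second, for $r$ supported on $\bar S\cup\cB$,
\begin{equation}\label{eq:S2}
\big\|\big(Z\skw(Z^\top r)-\tfrac k2r\big)_\cB\big\|_\tF=o(k)\|r\|_\tF.
\end{equation}
Here $(ZZ^\top r)_\cB=kr_\cB+o_\tF(k\|r\|_\tF)$. For the transposed term, let $x$ be supported on $\cB$ and write $\langle x,Zr^\top Z\rangle=\langle r,Z(x^\top Z)\rangle$. The matrix $x^\top Z$ has at most $|\cB|$ nonzero rows and Frobenius norm $O(\sqrt k\|x\|_\tF)$. By the first bound in \eqref{eq:sub}, the inner product is $o(k)\|r\|_\tF\|x\|_\tF$.

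Third, there is $c_2=c_2(\theta)>0$ such that, for $r$ supported on $\bar S$,
\begin{equation}\label{eq:S3}
\|r\|_\infty\lesssim m^{3/2}\text{ and }\|r\|_\tF\lesssim m\sqrt k\quad\Longrightarrow\quad\|r\|\le k^{1/2-c_2}.
\end{equation}
To see this, take unit vectors $x,y$. At most $s_0$ rows have $x_i^2>1/s_0$, and at most $s_0$ columns have $y_j^2>1/s_0$. The part of $r$ in these rows and columns has squared Frobenius norm $\tO(s_0k^{1-c_1})$. The remaining part contributes at most $\|r\|_\tF(\sum_{\bar S}x_i^2y_j^2)^{1/2}$ to $x^\top ry$. The sum is bilinear in the weights $x_i^2,y_j^2\le1/s_0$, so it is largest for uniform weights on an $s_0\times s_0$ submatrix. It is therefore at most $2k^{-c_1/4}$.

\item \emph{The deformation.} Put $\Xi=Z^\top f(U)/n-3A-\eps A^{\circ3}$. For $s\in[0,1]$, call $(Z,A)\in\cE\times\cO(k)$ \emph{tame at $s$} if
\[
A\Lambda=\eps A^{\circ3}+s\Xi\quad\text{with $\Lambda$ symmetric},
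\]
and \eqref{eq:tame} holds with $w=U-sf(U)/(2m)-Z$. We want a tame pair at $s=1$. Put $M=3\theta\sqrt m$. By the monotonicity of $u-sf(u)/(2m)$, a tame pair has $\|U\|_\infty\lesssim\sqrt m$ and $|U_\pc|\le M$ outside $S$. In columns outside $J$ it has $|U_\pc|\le0.7u_*$, and hence $f'(U_\pc)\le0.98m$, because $u-u^3/(2m)>0.87z_*$ at $u=0.7u_*$.

Split $f=\psi+\chi$, where $\psi$ is odd with $\psi'(u)=3\min\{u^2,M^2\}$. Then $\chi(U)$ is supported on $S$. Let $\beta(A)$ be the matrix with columns $Z^\top\psi(Za_j)/n-3\|a_j\|^2a_j-\eps a_j^{\circ3}$. By \eqref{eq:B1}, each column is an $O(\theta^2\eps)$-Lipschitz function of $a_j$ on the unit ball. The Hessian form of the deformed problem is
\[
\frac sn\sum_\pc\chi'(U_\pc)(ZY)_\pc^2+s\langle d\beta(A)Y,Y\rangle+3\eps\|A\circ Y\|_\tF^2-\tr(Y\Lambda Y^\top).
\]
If $\|\sym Y\|_\tF\le\rho\|Y\|_\tF$, then $\|A\circ Y\|_\tF\lesssim\rho\|Y\|_\tF$. So \eqref{eq:S1} proves \eqref{eq:curv}, at every $s$.

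\item \emph{Comparing two tame pairs.} Let $(Z,A)$ and $(Z',A')$ be tame at the same $s$. Put $D=Z-Z'$, $\tau=\|D\|_\tF/\sqrt k$ and $r=\chi(U)-\chi(U')$. Then $r=\omega\circ(Z\Delta+DA')$ with $\omega$ as in \eqref{eq:S1}. With $\beta$ built from $Z$,
\[
\Xi-\Xi'=\frac1nZ^\top r+\frac1nD^\top f(U')+\frac1nZ^\top\big(\psi(ZA')-\psi(U')\big)+\beta(A)-\beta(A').
\]
The second term is $O_\tF(\theta^{5/3}\eps\tau)$ by \eqref{eq:tame}. The third is $O_\tF(\theta^2\eps\tau)$ by \eqref{eq:B2} and Cauchy--Schwarz in each column, since $\sqrt{n+kM^4}\lesssim\theta^2m\sqrt k$. Subtract the stationarity equations and take the inner product with $\Delta$. By \eqref{eq:two} and \eqref{eq:S1},
\[
(1-\rho)\eps\|\Delta\|_\tF^2\le(1-\gamma/2+C\theta^2)\eps\|\Delta\|_\tF^2+C\eps\tau\|\Delta\|_\tF.
\]
It follows in turn that
\begin{equation}\label{eq:lip}
\|\Delta\|_\tF\lesssim\tau,\qquad\|r\|_\tF\lesssim m\sqrt k\,\tau,\qquad\|\Lambda-\Lambda'\|_\tF\lesssim\eps\tau,
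\end{equation}
and, using \eqref{eq:B2} once more,
\begin{equation}\label{eq:lip2}
\Xi-\Xi'=\frac1nZ^\top r+O_\tF(\theta^{5/3}\eps\tau),\qquad f(U)-f(U')=r+O_\tF(\theta^2m\sqrt k\,\tau).
\end{equation}
Taking $D=0$ shows that $Z$ determines $A$. The same computation applies with $s=1$, $Z'=Z$, $A'=I$ and $\Lambda'=\eps I$, where the second stationarity equation holds up to the residual $Z^\top f(Z)/n-\kappa I$. This gives the stated bound on $\|A-I\|_\tF$.

Next take skew-symmetric parts in the difference of the stationarity equations. By \eqref{eq:two} and \eqref{eq:lip},
\[
\eps\Delta=\frac sn\skw(Z^\top r)+O_\tF(\rho\eps\tau).
\]
Applying \eqref{eq:S2} with $\cB=\{\pa\}$ gives $U_\pa-U'_\pa=D_\pa+sr_\pa/(2m)+O(\rho\|D\|_\tF)$. Since $\psi'\lesssim\theta^2m$, we conclude that
\begin{equation}\label{eq:lipw}
\|w-w'\|_\infty\lesssim\rho\|D\|_\tF.
\end{equation}

\item \emph{Self-improvement.} Two sets at distance $d$ in a standard Gaussian space have probabilities whose product is at most $e^{-d^2/4}$ \cite{Maurey}. By \eqref{eq:A1}, this implies the following principle:
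\begin{equation}\label{eq:sep}
\begin{gathered}
\text{a set of matrices at Frobenius distance at least $d$ from its image under a}\\
\text{sign change of rows or columns has probability at most }e^{-d^2/(8L^2)}.
\end{gathered}
\end{equation}
Fix $s$. The set of $Z$ that belong to a tame pair is invariant under these sign changes. Changing the sign of the row of $\pa$ changes the sign of $w_\pa$. By \eqref{eq:lipw} and \eqref{eq:sep}, the probability that $Z$ belongs to a tame pair with $|w_\pa|>\theta\sqrt m/2$ is at most $2\exp(-c\theta^{-2/3}m)$. For small $\theta$, this is below any prescribed power of $1/k$.

Now let $\Phi=f(U)^\top f(U)$. If $\tau\le C_1$ for a constant $C_1$, then \eqref{eq:S3} and \eqref{eq:lip2} give
\[
\|\Xi-\Xi'\|\lesssim\theta^{5/3}\eps,\qquad\|\Phi-\Phi'\|\lesssim\theta^{11/3}m^2k.
\]
Let $x,y$ be unit vectors supported on $I$ and $I^c$. Changing the signs of the columns in $I$ changes the signs of $x^\top\Xi y$ and $x^\top\Phi y$. By \eqref{eq:sep}, these two numbers are $O(\theta^{5/3}\eps)$ and $O(\theta^{11/3}m^2k)$, except with probability $4e^{-C_1^2k/(8L^2)}$. For large $C_1$ we may take a union bound over all $I$ and over nets of $x$ and $y$. The off-diagonal part of a matrix is four times the average of its $I\times I^c$ blocks, so the same bounds hold for the operator norms of the off-diagonal parts. The diagonal entries are $O(\theta^2\eps)$ and $O(\theta^4m^2k)$, by the Lipschitz bound on $\beta$, \eqref{eq:B2} and the sparsity of $S$. Thus, except with probability $e^{-k}$, a tame pair has
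\[
\|\Xi\|\lesssim\theta^{5/3}\eps,\qquad\|f(U)\|\lesssim\theta^{11/6}m\sqrt k.
\]
The absolute row and column sums of $A^{\circ3}-I$ are $O(\rho^2)$. Hence $\|A\Lambda/\eps-I\|\lesssim\theta^{5/3}$. Since $A$ is orthogonal and $\Lambda\succ0$, we get $\|\Lambda/\eps-I\|+\|A-I\|\lesssim\theta^{5/3}$. For small $\theta$,\begin{equation}\label{eq:half}
\text{all four bounds in \eqref{eq:tame} therefore hold with their right sides halved.}
\end{equation}
\end{itemize}

At $s=0$, the pair $(Z,I)$ is tame whp. Indeed, $f(Z)$ has independent centered entries with bounded fourth moments, so $\bbE\|f(Z)\|\lesssim\sqrt n$ by \cite{Latala}. By \eqref{eq:curv} and the implicit function theorem, the stationary point continues in $s$ for as long as it remains tame. Along this branch, the quantities in \eqref{eq:tame} are $k^{C}$-Lipschitz in $s$, with $C$ independent of $\theta$. Whp, \eqref{eq:half} holds for every tame pair at every point of a grid in $[0,1]$ of sufficiently small polynomial mesh. Then the inequalities \eqref{eq:tame} remain strict along the branch, which therefore reaches $s=1$.
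\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
We keep the notation of the previous proof and consider pairs that are tame at $s=1$. Here $m\asymp\log k$ and $n=\tO(k)$. By \eqref{eq:curv}, $\|\cH^{-1}\|\lesssim1/\eps$, and so $\|\Gamma\|=\tO(1)$.

Let $e_\pa$ be the indicator matrix of $\pa$, and put $W=\cH^{-1}\cL^*e_\pa/n$ and $r=\chi'(U)\circ\cL W$. Then $\cL W=\Gamma e_\pa$, $\|W\|_\tF\lesssim1/(m\sqrt k)$ and $\|r\|_\tF\lesssim1$. The decomposition of the Hessian in the previous proof gives
\[
\eps W=\frac1n\cL^*(e_\pa+r)+O_\tF(\rho\eps\|W\|_\tF).
\]
Let $\cB\ni\pa$ have at most $k^{1-\eta/2}$ elements. We apply \eqref{eq:S2}, in which replacing $Z$ by $U=ZA$ costs $O(\rho k)$ in place of $o(k)$. The result is
\[
\big\|\big((2m-\chi'(U))\circ\Gamma e_\pa-e_\pa\big)_\cB\big\|_\tF\lesssim\rho.
\]
Since $2m-\chi'\ge2\gamma m$ and $f'-\chi'\lesssim\theta^2m$, this proves the diagonal estimate for every tame pair. It also shows that
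\begin{equation}\label{eq:off}
\sum_{\pc\in\cB\setminus\{\pa\}}\Gamma_{\pa\pc}^2\lesssim\rho^2/m^2.
\end{equation}

Now take two tame pairs with $\|D\|_\tF\le C_1\sqrt m$. Suppose that all off-diagonal entries of $\Gamma$ and $\Gamma'$ are at most $\xi$ in absolute value, where $\xi\ge k^{-1/2+\eta/2}$. By \eqref{eq:lip}, $\|U-U'\|_\tF=\tO(1)$ and $\|\Lambda-\Lambda'\|_\tF=\tO(k^{-1/2})$. Put $d_\pc=f'(U_\pc')-f'(U_\pc)$. The resolvent identity gives
\[
\Gamma'-\Gamma=\Gamma\,{\rm diag}(d)\,\Gamma'+\tO(k^{-1/2})
\]
in operator norm. For $\pa\ne\pb$, this reads
\[
(1-\Gamma_{\pa\pa}d_\pa)\Gamma'_{\pa\pb}-(1+\Gamma'_{\pb\pb}d_\pb)\Gamma_{\pa\pb}=\sum_{\pc\ne\pa,\pb}\Gamma_{\pa\pc}d_\pc\Gamma'_{\pc\pb}+\tO(k^{-1/2}).
\]
By the diagonal estimate, both factors in parentheses are at least $\gamma/2$.

Let $\cB$ consist of $\pa$ and the positions with $|U_\pc-U_\pc'|>k^{-1/2+\eta/3}$. It has $\tO(k^{1-2\eta/3})$ elements. The positions outside $\cB$ contribute $\tO(k^{-1/2+\eta/3})=o(\xi)$ to the sum. On $\cB$ we have
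\[
\|d_\cB\|_\tF\lesssim\sqrt m\big(\sqrt k\|\Delta\|_\tF+\|D\|_\tF\big)\lesssim m,
\]
so these positions contribute $O(\rho\xi)$ by \eqref{eq:off}. For small $\theta$, it is thus impossible that $\Gamma_{\pa\pb}\ge\xi/2$ and $\Gamma'_{\pa\pb}\le-\xi/2$.

Some row or column contains $\pa$ but not $\pb$, and changing its sign changes the sign of $\Gamma_{\pa\pb}$. Apply \eqref{eq:sep} with $C_1$ large, and take a union bound over $\pa,\pb$. The probability that $Z$ belongs to a tame pair with $\max_{\pa\ne\pb}|\Gamma_{\pa\pb}|\in[\xi/2,\xi]$ is then at most $1/k$. Summing over the $O(\log k)$ dyadic values of $\xi$ between $k^{-1/2+\eta/2}$ and $\tO(1)$ completes the proof.
\end{proof}

\end{document}
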